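\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{One-shot source coding with coded side information from an entangled helper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Warsi's one-shot rate region for source coding with a helper is asymptotically optimal among classical codes. We study how far it can be improved when the helper and the decoder share entanglement, while the sources and both messages remain classical. Suppose that the source is uniform and that an entangled helper saves the source encoder $s$ bits by sending $s+w$ bits. For fixed error levels, with some slack given to the classical code, and for large $s$ and $w$, a classical helper needs $\Theta(s2^w)$ bits in the worst case to save $s-O(1)$ bits. The advantage survives in the limit of large block lengths. For every $\delta\in(0,1)$ we construct a binary general source and a rate $R>0$ such that an entangled helper of rate $R$ lowers the source coding rate by $(1-\delta)R$, whereas a classical helper of rate $R/\delta$ does not lower it at all.
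\end{abstract}

\section{Introduction}
One-shot coding theorems make no assumption on the structure of the source. Their asymptotic forms therefore apply to general sources, i.e., to arbitrary sequences of distributions. It is natural to ask whether a rate region obtained in this way remains optimal when the terminals have quantum resources. We consider this question for source coding with a helper, where a decoder recovers $X$ from separate descriptions of $X$ and of a correlated variable $Y$.

Wyner \cite{wyner} and Ahlswede and K\"orner \cite{ak} solved this problem for memoryless sources, and Miyake and Kanaya \cite{mk} solved it for general sources. In Ref.~\cite{warsi13} Warsi gave a one-shot achievable region in terms of the conditional smooth max R\'enyi entropy and the smooth max R\'enyi divergence. In the limit it becomes the spectral region
\begin{equation}\label{spectral}
R_1\geq \overline{H}(\mathbf{X}|\mathbf{U}),\qquad R_2\geq \overline{I}(\mathbf{U};\mathbf{Y}),
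\end{equation}
where $\mathbf{U}$ ranges over the sequences with $X^n\to Y^n\to U_n$. One-shot converses and sharper achievability bounds are given in Refs.~\cite{warsi16,wkt,ajw}. No classical code improves on \eqref{spectral}.

In the quantum case, Hsieh and Watanabe \cite{hw} studied helpers who observe memoryless quantum side information. Bri\"et et al.~\cite{briet} showed that entanglement between the source encoder and the decoder can lower zero-error rates. The work closest to ours is the hidden matching problem of Bar-Yossef et al.~\cite{bjk}, whose entangled form appears in Ref.~\cite{brsw}. Gavinsky et al.~\cite{gkkrw} used a variant of it to obtain an extractor that fails against quantum side information (see also \cite{bfs}). These separations are exponential, but the quantum message in them reveals a vanishing fraction of the input. They do not separate rate regions.

In this work we prove three results.
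\begin{itemize}
\item We construct sources with $X$ uniform for which an entangled helper saves almost one bit per bit sent, while a classical helper with a short enough message saves almost nothing per bit sent (Theorem~\ref{main}).
\item For uniform $X$ we show that these sources are the worst possible, up to factors that depend only on the error levels (Theorem~\ref{sim} and Corollary~\ref{tight}).
\item We obtain binary general sources for which entanglement strictly enlarges \eqref{spectral}. At a suitable positive rate the entangled helper nearly meets the cut-set bound, and a classical helper of much larger rate is useless (Theorem~\ref{asym}).
\end{itemize}
To our knowledge no first-order advantage of entanglement was previously known for this problem with classical sources. Our general sources are not stationary, and the rate saved is a small constant fraction of the entropy rate.

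The entangled code is a hidden matching protocol over a non-abelian group, run many times on the \emph{same} input. The decoder uses the resulting states much as coset states are used by Ettinger et al.~\cite{ehk}. The classical converse rests on Gowers' mixing inequality for quasirandom groups \cite{gowers}; such groups were used for communication lower bounds in Ref.~\cite{gv}. Theorem~\ref{sim} adapts the inner product method of Refs.~\cite{sz,ls} to list decoding.

Section~\ref{notation} fixes the notation. In Section~\ref{groups} we define the sources and bound the information that a classical message carries about them. Section~\ref{coding} contains the coding theorems.

\section{Notations}\label{notation}
All sources have finite range and all Hilbert spaces have finite dimension. We write $[k]=\{1,\dots,k\}$. The symbols $H$ and $I$ denote Shannon entropy and mutual information. The base of $\log$ is $2$, while $\ln$ and $\exp$ are natural. For a function $f$ on a finite group, $\E f$ and $\|f\|_2$ refer to the uniform distribution. Negative powers of a positive semidefinite operator are taken on its support.

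\section{Quasirandom groups and the information in a short classical message}\label{groups}

\begin{definition}(Quasirandom group \cite{gowers})
A finite group $G$ is $\mu$-quasirandom, $\mu\geq1$, if each of its nontrivial irreducible complex representations has dimension at least $\mu$.
\end{definition}

By a theorem of Frobenius (see \cite{gowers}), for every prime $p\geq5$ the group $\mathrm{SL}_2(\mathbb{F}_p)$, of order $p(p^2-1)$, is $\frac{p-1}{2}$-quasirandom.

\begin{lemma}(Gowers \cite{gowers})\label{mix}
Let $G$ be $\mu$-quasirandom and let $f,\alpha,\beta:G\to\mathbb{R}$ with $\E f=0$. For independent uniform $g,h\in G$,
\[
\big|\E f(gh^{-1})\alpha(g)\beta(h)\big|\leq \mu^{-1/2}\|f\|_2\|\alpha\|_2\|\beta\|_2 .
\]
\end{lemma}

The $\binom{j}{2}$ ratios of $j$ group elements are determined by $j-1$ of them. The next lemma shows that a short message must nevertheless pay for each ratio separately.

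\begin{lemma}\label{pairs}
Let $G$ be $\mu$-quasirandom, let $h_1,\dots,h_j$ be independent and uniform on $G$, $j\geq2$, and let $N=\binom{j}{2}$. If $U$ is a function of $(h_1,\dots,h_j)$ with at most $M$ values, then
\[
\frac1N\sum_{a<b}I(U;h_ah_b^{-1})\leq \frac{H(U)}{N}+3M\mu^{-\frac{1}{2N}} .
\]
\end{lemma}
\begin{IEEEproof}
Fix $u$ with $P_U(u)>0$ and put $\Gamma=1/P_U(u)$. Define
\[
f_{ab}(g):=|G|\Pr\{h_ah_b^{-1}=g\,|\,U=u\}.
\]
Then $\E f_{ab}=1$ and $0\leq f_{ab}\leq\Gamma$. Let $W=\prod_{a<b}f_{ab}(h_ah_b^{-1})$.

Order the pairs. Then $W-1$ is a telescoping sum of $N$ terms, in each of which $(f_{ab}-1)(h_ah_b^{-1})$ is multiplied by the factors of the earlier pairs. Fix all the variables except $h_a$ and $h_b$. No earlier factor involves both of them, so the earlier factors have a product of the form $\alpha(h_a)\beta(h_b)$ with $\|\alpha\|_2\|\beta\|_2\leq\Gamma^{N-1}$. Since $\|f_{ab}-1\|_2\leq\Gamma$, Lemma~\ref{mix} gives
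\begin{equation}\label{count}
\E W\leq 1+N\Gamma^N\mu^{-1/2}.
\end{equation}
It follows that
\begin{align*}
\E[\log W|U=u]&\overset{a}{\leq}\log(\Gamma\,\E W)\\
&\overset{b}{\leq}\log\Gamma+N\log\big(1+N^{\frac1N}\Gamma\mu^{-\frac1{2N}}\big)\\
&\overset{c}{\leq}\log\Gamma+3N\Gamma\mu^{-\frac1{2N}},
\end{align*}
where $a$ follows from Jensen's inequality and $W\geq0$; $b$ follows from \eqref{count} and $1+x\leq(1+x^{1/N})^N$; and $c$ holds because $\ln(1+x)\leq x$ and $N^{1/N}/\ln2<3$. Multiply by $P_U(u)$ and sum over $u$. The left side becomes $\sum_{a<b}I(U;h_ah_b^{-1})$, and the right side is at most $H(U)+3NM\mu^{-1/(2N)}$.
\end{IEEEproof}

For $y=(g_1,\dots,g_k)\in G^k$ and a partition $\pi$ of $[k]$ into $j$ blocks, let
\[
y_\pi:=\big(g_ig_{\min B}^{-1}:\ B\in\pi,\ i\in B,\ i\neq\min B\big)\in G^{k-j}.
\]
Thus $y_\pi$ specifies $y$ up to a right multiplication in each block. The map from $y$ to the pair formed by $y_\pi$ and the representatives $(g_{\min B})_{B\in\pi}$ is a bijection of $G^k$.

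\begin{definition}($(G,k,d)$ source)\label{source}
Let $k>d\geq2$ and let $Y$ be uniform on $G^k$. Independently of $Y$, start from the partition $\Pi_k$ of $[k]$ into singletons, and obtain $\Pi_{j-1}$ from $\Pi_j$ by merging a uniformly chosen pair of blocks (Kingman's coalescent \cite{kingman}). Put
\[
T=(\Pi_k,\dots,\Pi_d),\qquad Z=Y_{\Pi_d},\qquad X=(T,Z).
\]
\end{definition}

The history $T$ is uniform on a set $\cT$ of size $\prod_{j=d+1}^k\binom j2$. Hence $X$ is uniform on $\cX=\cT\times\cZ$, where $\cZ=G^{k-d}$. We will use the constant
\begin{equation}\label{lambda}
\lambda:=\frac{2(k-d)}{(d+1)(k-1)}\leq\frac{2}{d+1}.
\end{equation}

\begin{lemma}\label{contract}
Let $(X,Y)$ be the $(G,k,d)$ source with $G$ $\mu$-quasirandom. Let $U$ be a function of $Y$ with at most $M_2$ values, where
\begin{equation}\label{short}
\log M_2\leq\frac{\log\mu}{k(k-1)}-\log(3k).
\end{equation}
Then $I(U;X)\leq\lambda\log M_2+1$.
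\end{lemma}
\begin{IEEEproof}
Let $b_j=H(U|\Pi_j,Y_{\Pi_j})$. Since $T$ is independent of $Y$, we have $b_k=H(U)$ and $b_d=H(U|X)$.

Condition on $\Pi_j$ and $Y_{\Pi_j}$. The $j$ block representatives $h_1,\dots,h_j$ are then independent and uniform, and $U$ is a function of them. Merging the blocks $a$ and $b$ reveals exactly $h_ah_b^{-1}$ in addition. Apply Lemma~\ref{pairs} and average over the conditioning. By \eqref{short} the last term in that lemma is at most $1/k$, so
\[
b_j-b_{j-1}\leq\frac{2b_j}{j(j-1)}+\frac1k .
\]
Iterating from $j=k$ down to $j=d+1$ we get
\begin{align*}
b_d&\geq H(U)\prod_{j=d+1}^k\frac{(j-2)(j+1)}{(j-1)j}-1\\
&=H(U)\frac{(d-1)(k+1)}{(k-1)(d+1)}-1=(1-\lambda)H(U)-1 .
\end{align*}
The claim follows because $H(U)\leq\log M_2$.
\end{IEEEproof}

We also need the following two known inequalities.

\begin{lemma}(Hayashi and Nagaoka \cite{hn})\label{hnlemma}
For operators $0\leq A\leq\mathbf{1}$ and $B\geq0$,
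\[
\mathbf{1}-(A+B)^{-\frac12}A(A+B)^{-\frac12}\leq2(\mathbf{1}-A)+4B .
\]
\end{lemma}

\begin{lemma}(Gaussian concentration \cite[Theorem 5.6]{blm})\label{gauss}
If $\xi$ is a standard Gaussian vector and $f$ is $K$-Lipschitz, then $\Pr\{|f(\xi)-\E f(\xi)|>t\}\leq2\exp(-t^2/(2K^2))$ for $t>0$.
\end{lemma}

\section{Source coding with coded side information from an entangled helper}\label{coding}
Let $(X,Y)\sim P_{XY}$ take values in $\cX\times\cY$. A \emph{classical code} consists of encoders $e^{(1)}:\cX\to[M_1]$ and $e^{(2)}:\cY\to[M_2]$ and a decoder that maps the two indices to an estimate $\hat X$. Its error is $\Pr\{\hat X\neq X\}$. Shared randomness does not help such codes, since it can be fixed at its best value.

\begin{definition}(Entangled code)
Encoder $1$ is a map $e^{(1)}:\cX\to[M_1]$. The helper and the decoder share a quantum state independent of $(X,Y)$. On observing $y$, the helper performs a measurement depending on $y$ on her part and sends a classical outcome $m\in[M_2]$. On receiving $b=e^{(1)}(x)$ and $m$, the decoder measures his part with a POVM $\{\Lambda^{b,m}_{x'}\}_{x'\in\cX}$ and outputs the result.
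\end{definition}

For both kinds of code we write $\ell_i=\log M_i$. When $X$ is uniform on $\cX$, we call $\log|\cX|-\ell_1$ the \emph{saving} of the code.

Let $\sigma$ be the decoder's reduced state, and let $\rho_{y,m}$ be his subnormalized state when the helper observes $y$ and sends $m$. Then $\sum_m\rho_{y,m}=\sigma$. Write $\Lambda^m_x$ for $\Lambda^{e^{(1)}(x),m}_x$. The probability of correct decoding on the input $(x,y)$ is
\begin{equation}\label{pxy}
p(x,y)=\sum_m\Tr\rho_{y,m}\Lambda^m_x\leq t_x:=\sum_m\Tr\sigma\Lambda^m_x .
\end{equation}
Summing first over the $x$ with a given value of $e^{(1)}(x)$, we get
\begin{equation}\label{sums}
\sum_xp(x,y)\leq M_1,\qquad\sum_xt_x\leq M_1M_2 .
\end{equation}
In particular, for uniform $X$ and error $\eps$ the saving is at most $\ell_2-\log(1-\eps)$. This is the cut-set bound.

\begin{definition}(Asymptotically achievable rate pair)
For a general source $\{(X^n,Y^n)\}_{n\geq1}$, a sequence of codes has rates $(R_1,R_2)$ if $\limsup_n\ell_i/n\leq R_i$ for $i=1,2$. The pair is achievable if some such sequence has error tending to $0$.
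\end{definition}

\begin{theorem}\label{main}
Let $(X,Y)$ be the $(G,k,d)$ source with $G$ $\mu$-quasirandom, and let $\eps\in(0,1)$.

(i) For every positive integer $r$ with $k^2\exp(r/d)\leq|G|$, there is an entangled code with error at most $\eps$, with $\ell_2=r\log k$, and with saving at least
\[
\Big(1-\frac{\log d}{\log k}\Big)\ell_2-\log\frac{13}{\eps}.
\]

(ii) Every classical code that satisfies \eqref{short} and has error at most $\eps$ has saving at most $(\lambda\ell_2+2)/(1-\eps)$.
\end{theorem}
\begin{IEEEproof}
We first prove (i). Let $\mathcal{H}$ have the orthonormal basis $\{\ket{i,g}:i\in[k],g\in G\}$, and let $\zeta$ be a primitive $k$-th root of unity. For each $y=(g_1,\dots,g_k)$ the vectors
\[
\ket{\psi_{y,\omega,m}}:=\frac1{\sqrt k}\sum_{i=1}^k\zeta^{im}\ket{i,g_i\omega},\quad\omega\in G,\ m\in[k],
\]
form an orthonormal basis of $\mathcal{H}$. For a partition $\pi$ with $d$ blocks, consider the orthonormal family
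\begin{equation}\label{family}
\frac1{\sqrt{|B|}}\sum_{i\in B}\ket{i,g_i\omega},\qquad B\in\pi,\ \omega\in G .
\end{equation}
A right multiplication within a block only permutes this family. The projector onto its span therefore depends on $y$ only through $z=y_\pi$, and we denote it by $Q_{\pi,z}$. The vector $\ket{\psi_{y,\omega}}:=\ket{\psi_{y,\omega,k}}$ has no phases and lies in this span.

{\bf Random code generation:} Choose a random map $F:\cZ\to[M]$, independent of the source, such that $\Pr\{F(z)=F(z')\}\leq1/M$ whenever $z\neq z'$. The helper and the decoder share $r$ copies of the state $(k|G|)^{-1/2}\sum_{i,g}\ket{i,g}\ket{i,g}$.

{\bf Encoding:} Encoder $1$ sends $T$ and $F(Z)$. The helper measures her half of each copy in the complex conjugate of the basis $\{\ket{\psi_{y,\omega,m}}\}_{\omega,m}$. If the $j$-th outcome is $(\omega_j,m_j)$, the decoder's half becomes $\ket{\psi_{y,\omega_j,m_j}}$. She sends $m_1,\dots,m_r$ and discards $\omega_1,\dots,\omega_r$.

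{\bf Decoding:} The decoder removes the phases $\zeta^{im_j}$ and so holds $\ket\Psi=\bigotimes_j\ket{\psi_{y,\omega_j}}$. He reads $\pi=\Pi_d$ from $T$. Let $A_z=Q_{\pi,z}^{\otimes r}$, and let $C$ be the sum of the $A_z$ over the $z$ with the received value of $F$. He estimates $Z$ with the measurement $\{C^{-1/2}A_zC^{-1/2}\}$, indexed by these $z$ and completed arbitrarily.

{\bf Probability of error analysis:} Fix $y$, $\pi$ and the helper's outcomes, and let $z=y_\pi$. Since $A_z\ket\Psi=\ket\Psi$, Lemma~\ref{hnlemma} bounds the error, averaged over $F$, by
\begin{equation}\label{hnstep}
\frac4M\sum_{z'\in\cZ}\langle\Psi|A_{z'}|\Psi\rangle=\frac{4|\cZ|}{M}\,\E\langle\Psi|A_{Y'_\pi}|\Psi\rangle,
\end{equation}
where $Y'=(g'_1,\dots,g'_k)$ is uniform on $G^k$.

The elements $c_i=(g_i')^{-1}g_i$ are independent and uniform. Let $n_{B,c}$ be the number of $i\in B$ with $c_i=c$. Let $\nu$ be the number of indices $i$ such that $c_i$ has already occurred earlier in the same block. Then $\nu=\sum_{B,c}\max\{n_{B,c}-1,0\}$. Since $g_i\omega=g'_i\omega'$ exactly when $c_i=\omega'\omega^{-1}$, \eqref{family} gives for every $\omega$
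\begin{align*}
\langle\psi_{y,\omega}|Q_{\pi,Y'_\pi}|\psi_{y,\omega}\rangle&=\sum_{B,c}\frac{n_{B,c}^2}{k|B|}\\
&=\frac dk+\sum_{B,c}\frac{n_{B,c}(n_{B,c}-1)}{k|B|}\leq\frac{d+\nu}k .
\end{align*}
Therefore
\begin{align*}
\E\langle\Psi|A_{Y'_\pi}|\Psi\rangle&\leq(d/k)^r\,\E\exp(r\nu/d)\\
&\overset a\leq(d/k)^r\Big(1+\frac{k\exp(r/d)}{|G|}\Big)^k\overset b\leq3(d/k)^r,
\end{align*}
where $a$ follows because each index, given the earlier ones, is counted in $\nu$ with probability at most $k/|G|$; and $b$ follows from the assumption on $r$. By \eqref{hnstep},
\begin{equation}\label{error}
\Pr\{\hat Z\neq Z\}\leq\frac{12|\cZ|}{M}\Big(\frac dk\Big)^r .
\end{equation}
Take $M=\lceil12|\cZ|(d/k)^r/\eps\rceil$ and fix the best $F$. We have $(k/d)^r\leq\exp(r(k-d)/d)\leq|\cZ|$, and hence $M\leq13|\cZ|(d/k)^r/\eps$. The saving is $\log(|\cZ|/M)$, which proves (i).

We now prove (ii). Let $U=e^{(2)}(Y)$, and assume that the saving $s$ is positive, since otherwise there is nothing to prove. For each value of $U$ at most $M_1$ values of $X$ are decoded correctly. Correct decoding thus has probability at most $2^{-s}$ under $P_X\times P_U$, and at least $1-\eps$ under $P_{XU}$. The data processing inequality gives $I(U;X)\geq(1-\eps)s-1$. Lemma~\ref{contract} completes the proof.
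\end{IEEEproof}

{\bf Remark:} The smallest case is $k=3$, $d=2$. Here the helper knows two independent group elements $g$ and $h$, and the source is one of $g$, $h$ and $gh$, together with its label. For small $\eps$, and for long messages within the range \eqref{short}, a classical helper saves essentially $1/3$ of a bit per bit, which she attains by describing the three elements separately. An entangled helper saves at least $1-1/\log3>0.369$.

{\bf Remark:} Independent copies of a fixed source would not give this comparison. On such copies a classical helper can describe all the ratios $g_ig_j^{-1}$ in some of the copies. She then saves $(k-d)/(k-1)$ bits per bit, which is at least $1-\log d/\log k$.

We next show that no source with uniform $X$ has a substantially larger gap.

\begin{theorem}\label{sim}
Let $X$ be uniform on $\cX$ and let $s,w\geq0$. Suppose that an entangled code has error at most $\eps$, saving at least $s$, and $\ell_2\leq s+w$. Then for every $\theta\in(0,1)$ there is a classical code with error at most $\eps+4\theta$ and saving at least $s-\log(5/\theta^2)$, in which the helper sends
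\[
L=\big\lceil36\,\theta^{-3}\,2^w\ln(2^{s+1}/\theta)\big\rceil\ \text{bits}.
\]
\end{theorem}
\begin{IEEEproof}
In the real Euclidean space of $M_2$-tuples of Hermitian operators, define
\[
u_y=\big(\sigma^{-\frac14}\rho_{y,m}\sigma^{-\frac14}\big)_m,\qquad v_x=\big(\sigma^{\frac14}\Lambda^m_x\sigma^{\frac14}\big)_m .
\]
Then $\langle u_y,v_x\rangle=p(x,y)$. From $\sigma^{-1/2}\rho_{y,m}\sigma^{-1/2}\leq\mathbf1$ we get $\|u_y\|^2\leq\sum_m\Tr\rho_{y,m}=1$. From $\Lambda^m_x\leq\mathbf1$ we get $\|v_x\|^2\leq t_x$. By adding a coordinate in which every $v_x$ vanishes, we may assume that $\|u_y\|=1$.

{\bf Random code generation:} Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_L$. Assign each $x$ independently and uniformly to one of $M_1'=\lceil4|\cX|2^{-s}/\theta^2\rceil$ bins. As $|\cX|2^{-s}\geq M_1\geq1$, we have $M_1'\leq5|\cX|2^{-s}/\theta^2$.

{\bf Encoding:} Encoder $1$ sends the bin of $x$. The helper sends the signs $\beta_i=\operatorname{sign}\langle\xi_i,u_y\rangle$, $i\in[L]$.

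{\bf Decoding:} Let $\kappa=1/\E|\gamma|<\sqrt2$, where $\gamma$ is standard normal. The decoder computes $\hat p(x)=\frac\kappa L\sum_i\beta_i\langle\xi_i,v_x\rangle$ and the list
\[
\cL=\{x:\ t_x\leq2^w/\theta,\ \hat p(x)\geq2\theta/3\}.
\]
He outputs the element of $\cL$ in the received bin if it is unique.

{\bf Probability of error analysis:} Fix $(x,y)$ and write $v_x=p(x,y)u_y+v^\perp$. The variable $\beta_i\langle\xi_i,v_x\rangle$ has the law of $p(x,y)|\gamma_i|+\|v^\perp\|\gamma_i'$, where all the $\gamma_i,\gamma'_i$ are independent standard normals. So $\hat p(x)$ has mean $p(x,y)$, and it has the law of a $\kappa\|v_x\|/\sqrt L$-Lipschitz function of a standard Gaussian vector. If $t_x\leq2^w/\theta$, Lemma~\ref{gauss} gives
\begin{equation}\label{dev}
\Pr\Big\{|\hat p(x)-p(x,y)|>\frac\theta3\Big\}\leq2\exp\Big(\!-\frac{L\theta^3}{36\cdot2^w}\Big)\leq\frac{\theta}{2^s}.
\end{equation}
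Since $\E\,p(X,Y)\geq1-\eps$, we have $\Pr\{p(X,Y)<\theta\}\leq\eps+\theta$. By \eqref{sums} we have $\E\,t_X\leq2^w$, so $\Pr\{t_X>2^w/\theta\}\leq\theta$. Together with \eqref{dev} this gives $\Pr\{X\notin\cL\}\leq\eps+3\theta$.

By \eqref{sums}, for each $y$ at most $3M_1/\theta$ values of $x$ have $p(x,y)\geq\theta/3$. By \eqref{dev}, each of the other values enters $\cL$ with probability at most $\theta2^{-s}$. Hence $\E|\cL|\leq4|\cX|2^{-s}/\theta$, and another element of $\cL$ falls in the bin of $X$ with probability at most $\theta$. Fixing the randomness completes the proof.
\end{IEEEproof}

\begin{corollary}\label{tight}
Let $0<\eps<\eps'<1$, and let $s,w$ be positive integers with $\eps2^w\geq26$. There is a source with uniform $X$ that has an entangled code with error at most $\eps$, saving at least $s$ and $\ell_2=s+w$, and for which every classical code with error at most $\eps'$ and saving at least $s/2$ has
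\begin{equation}\label{lower}
\ell_2\geq\frac{\eps}{52}\,2^w\big((1-\eps')s-4\big).
\end{equation}
\end{corollary}
\begin{IEEEproof}
Take $k=2^{s+w}$, $d=\lfloor\eps2^w/13\rfloor$ and $r=1$. Let $G=\mathrm{SL}_2(\mathbb F_p)$, with $p$ so large that $|G|\geq k^2\exp(1/d)$ and the right side of \eqref{short} exceeds $s2^w$. Theorem~\ref{main}(i) gives the entangled code. A classical code that violates \eqref{short} has $\ell_2>s2^w$, which implies \eqref{lower}. For any other classical code, Theorem~\ref{main}(ii) and \eqref{lambda} give $\ell_2\geq(d+1)((1-\eps')s-4)/4$. This implies \eqref{lower} because $d+1\geq\eps2^w/13$.
\end{IEEEproof}

Take $\theta=(\eps'-\eps)/4$ in Theorem~\ref{sim}. For $s$ and $w$ larger than constants depending on $\eps$ and $\eps'$, the two bounds show that the worst-case classical cost of saving $s-\log(5/\theta^2)$ bits at error $\eps'$ is $\Theta(s2^w)$.

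We finally turn to general sources. In Theorem~\ref{main} both $r$ and the right side of \eqref{short} can be proportional to $\log|\cY|$, so the gap is one of rates. Hashing the source removes what remains of the classical saving.

\begin{theorem}\label{asym}
For every $\delta\in(0,1)$ there are a general source with $X^n,Y^n\in\{0,1\}^n$ and numbers $h,R>0$ with the following properties.

(i) The pair $(h,0)$ is achievable by classical codes.

(ii) The pair $(h-(1-\delta)R,\,R)$ is achievable by entangled codes that use $O(n^2)$ ebits.

(iii) Every sequence of classical codes with rates $(R_1,R/\delta)$, where $R_1<h$, has $\liminf_n\Pr\{\hat X^n\neq X^n\}\geq1-\delta$.
\end{theorem}
\begin{IEEEproof}
Fix integers $d\geq4/\delta^3$ and $k\geq d^{2/\delta}$, and let $R=\delta/(9k^3)$. It suffices to define the source for large $n$. Let $p$ be the largest prime not exceeding $2^{n/(9k)}$ and let $G=\mathrm{SL}_2(\mathbb F_p)$. By Bertrand's postulate,
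\[
\log\mu=\frac n{9k}-O(1),\qquad\log|G|=\frac n{3k}-O(1).
\]
Let $Y,T,Z$ be as in Definition~\ref{source}. Put
\[
a=\lceil\log|\cZ|\rceil,\qquad t=\lceil n\delta R/2\rceil,\qquad m=a-t,
\]
and regard $\cZ$ as a subset of the field $\mathbb F_{2^a}$, written in a fixed basis over $\mathbb F_2$. Let $S$ be uniform on this field and independent of $(Y,T)$. Let $F_j(z)$ denote the first $j$ bits of the product $Sz$. For $z\neq z'$ and $j\leq a$,
\begin{equation}\label{universal}
\Pr\{F_j(z)=F_j(z')\}=2^{-j}.
\end{equation}
Let $Y^n$ and $X^n$ be injective $n$-bit encodings of $Y$ and of $(T,S,F_m(Z))$. They exist because $\log|G|^k\leq n/3$ and $|\cT|$ is a constant. Define
\[
h:=\lim_{n\to\infty}\frac{a+m}n=\frac{2(k-d)}{3k}-\frac{\delta R}2>0 .
\]
Sending $(T,S,F_m(Z))$ in full proves (i).

To prove (ii), let $r=\lfloor nR/\log k\rfloor$ and
\[
j=\big\lceil\log|\cZ|-r\log(k/d)+\sqrt n\,\big\rceil .
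\]
Since $\log d/\log k\leq\delta/2$, we have $j\leq m-(1-\delta)nR+o(n)$. So for large $n$ encoder $1$ knows $F_j(Z)$, and it sends $(T,S,F_j(Z))$. Also $\exp(r/d)\leq2^{nR}$ and $R<1/(3k)$, so $k^2\exp(r/d)\leq|G|$ for large $n$. We may therefore use the code of Theorem~\ref{main}(i) with $F=F_j$. By \eqref{error} and \eqref{universal}, the decoder recovers $Z$, and hence $X^n$, with error at most $12\cdot2^{-\sqrt n}$. The shared state has $r\log(k|G|)=O(n^2)$ ebits.

To prove (iii), let $U=e^{(2)}(Y^n)$. Since $R/\delta=1/(9k^3)<1/(9k^2(k-1))$, condition \eqref{short} holds for large $n$. Define
\[
\imath:=\log\big(|\cZ|\,P_{Z|UT}(Z|U,T)\big).
\]
Then $\E\,\imath=I(U;T,Z)\leq\lambda\ell_2+1$ by Lemma~\ref{contract}. The negative part of $\imath$ has mean at most $\max_{0<x\leq1}x\log(1/x)<1$. Markov's inequality now gives
\begin{equation}\label{markov}
\Pr\{\imath>t-\sqrt n\}\leq\frac{\lambda\ell_2+2}{t-\sqrt n}\leq\frac{2\lambda}{\delta^2}+o(1)\leq\delta+o(1),
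\end{equation}
where the last step follows from \eqref{lambda} and the choice of $d$.

The rest is the usual leftover hashing argument. Fix the values of $U$ and $T$, and let $q$ be the restriction of $P_{Z|UT}$ to the $z$ with $\imath\leq t-\sqrt n$. Let $|q|\leq1$ be its total mass and let $q_S$ be its image under $F_m$. Since $|\cZ|\geq2^{a-1}$, we have $\max_zq(z)\leq2^{1-m-\sqrt n}$. Hence
\begin{align}
\E_S\sum_v\big|q_S(v)-|q|2^{-m}\big|&\overset a\leq\Big(2^m\E_S\sum_vq_S(v)^2-|q|^2\Big)^{\frac12}\nonumber\\
&\overset b\leq\Big(2^m\sum_zq(z)^2\Big)^{\frac12}\nonumber\\
&\leq2^{(1-\sqrt n)/2},\label{lhl}
\end{align}
where $a$ follows from the Cauchy--Schwarz inequality and $b$ follows from \eqref{universal}.

Suppose that $F_m(Z)$ is replaced by an independent uniform string. The source is then uniform on $|\cT|2^{a+m}$ values and independent of $U$, so it is decoded correctly with probability at most $M_12^{-a-m}$. Combining this with \eqref{markov} and \eqref{lhl}, we get
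\[
\Pr\{\hat X^n=X^n\}\leq\delta+o(1)+M_12^{-a-m}.
\]
The last term tends to $0$ because $R_1<h$. This completes the proof.
\end{IEEEproof}

{\bf Remark:} The pairs in \eqref{spectral} are classically achievable \cite{mk,warsi13}. So for this source \eqref{spectral} contains no pair with $R_1<h$ and $R_2\leq R/\delta$, and the pair in (ii) lies outside it. On the other hand, \eqref{lhl} with constant $U$ shows that $X^n$ is within $o(1)$, in total variation, of a uniform distribution on $2^{nh+o(n)}$ values. By \eqref{pxy} and \eqref{sums}, every pair achievable with entanglement then has $R_1+R_2\geq h$. Thus the saving in (ii) is within a factor $1-\delta$ of the best possible.

\section{Conclusion}
For uniform $X$ and fixed error levels, we determined up to constant factors the worst-case number of bits that a classical helper needs to replace an entangled one. We also showed that the spectral region of Refs.~\cite{mk,warsi13} is not an outer bound once the helper and the decoder share entanglement, even for classical binary sources. Our construction does not decide whether entanglement enlarges the region of a memoryless classical source, or whether a quantum message without prior entanglement can enlarge \eqref{spectral} for sources on a fixed finite alphabet.

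\end{document}
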